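# What Coverage Cannot See: The Optimal Distortion of Max-Kernel Surrogates for Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-aware auto-bidding replaces Fisher-information design criteria by *gradient coverage*, a sum of maxima of kernel scores. We ask how faithful such a surrogate can be when the kernel and the validation bank are chosen freely. We determine the optimal multiplicative distortion, up to absolute constants, for every campaign size, dimension and signal-to-noise ratio. For $n$ impressions in dimension at least $n$ and at unit signal-to-noise ratio, it is $\Theta(n/\log n)$ for A-optimality, $\Theta(n/\log^2 n)$ for D-optimality, and $\Theta(n)$ for I-optimality. In this regime the best coverage surrogate improves on an additive score by at most a logarithmic factor. The loss also affects selection: every surrogate admits a pool in which $n$ impressions collect 99% of the available coverage but only an $O(\log n/n)$ fraction of the attainable variance reduction. The lower bounds for A- and D-optimality rest on a Slepian-type comparison of Gaussian hitting probabilities that holds for arbitrary target sets.

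## 1 Introduction

A creator who pays for promotion also buys training data for the platform's recommender. Liu et al. (2026) build an auto-bidder on this observation. They measure the value of a set $S$ of impressions by the reduction in a Fisher-information uncertainty. To avoid matrix inversions at bid time, their bidder optimizes the surrogate

$$U_\lambda(S)=\sum_{x\in\mathcal D_{\rm val}}\max_{z\in S}\exp\big(-\lambda\|g(x)-g(z)\|^2\big),$$

where $g$ is the loss gradient. Their Theorem 1 bounds the uncertainty from above by a decreasing affine function of $U_\lambda$.

A bidder has to compare alternatives, so it needs a bound in both directions. Otherwise a set that is nearly optimal for coverage may be far less informative than another affordable set. This raises a question about the form of the surrogate: *with the best possible kernel and validation bank, how closely can coverage follow Fisher information?*

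There are two difficulties. First, the kernel is arbitrary. The Gaussian kernel treats $g$ and $-g$ as far apart although they carry the same information, but symmetrizing it repairs that. A lower bound must survive every such repair, including kernels with no geometric structure. Second, coverage does detect some redundancy. A sharp answer must quantify how much, and exhibit a surrogate that detects that much.

This paper contributes the following.

- **Optimal Distortion:** We give matching upper and lower bounds for the A-, D- and I-criteria in all parameter regimes (Theorem 1).
- **Surrogate Design:** We construct a coverage surrogate of optimal order from a Gaussian random field (Theorem 2).
- **Comparison Inequality:** We show that $N$ random vectors spanning $O(\log N)$ dimensions hit every Borel set at least as often, up to a constant factor, as a cluster of $N$ vectors of full rank (Theorem 3).
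- **Selection Loss:** We show that nearly maximal coverage can coexist with the full information loss (Theorem 4).

## 2 Preliminaries

### 2.1 Optimal Experimental Design

**System Model.** An *instance* is a finite set $\mathcal Z$ of impressions with gradients $g(z)\in\mathbb R^d$ of norm at most $L$. Distinct impressions may have equal gradients. A campaign wins at most $n$ impressions. For a ridge $\gamma>0$, the uncertainty used by Liu et al. is

$$G_\gamma(S)=\operatorname{tr}\Big[J\Big(\gamma I+\sum_{z\in S}g(z)g(z)^\top\Big)^{-1}\Big],\qquad J=\sum_{x\in\mathcal D_{\rm val}}g(x)g(x)^\top .$$

Put $g_z=g(z)/\sqrt\gamma$ and $M_S=\sum_{z\in S}g_zg_z^\top$. Then $\|g_z\|^2\le\kappa:=L^2/\gamma$, and we call $\kappa$ the signal-to-noise ratio. The three classical gains are

$$f_{\rm I}(S)=\operatorname{tr}\big[JM_S(I+M_S)^{-1}\big],\qquad f_{\rm A}(S)=\operatorname{tr}\big[M_S(I+M_S)^{-1}\big],\qquad f_{\rm D}(S)=\log\det(I+M_S).$$

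Here $f_{\rm I}(S)=\gamma\,(G_\gamma(\emptyset)-G_\gamma(S))$, and $f_{\rm A}$ is the whitened case $J=I$. We treat $f_{\rm A}$ and $f_{\rm D}$ together as $f_\varphi(S)=\operatorname{tr}\varphi(M_S)$, with $\varphi(x)=x/(1+x)$ and $\varphi(x)=\log(1+x)$ respectively.

### 2.2 Coverage Surrogates

A *coverage surrogate* is a finite-valued function

$$U(S)=\int\max_{z\in S}\mathsf k(x,z)\,d\nu(x),\qquad U(\emptyset)=0,$$

where the bank $\nu$ is any $\sigma$-finite measure and $\mathsf k\ge0$ is any measurable kernel. Splitting $\mathsf k$ into level sets gives the equivalent form

$$U(S)=\sum_{\emptyset\ne T\subseteq\mathcal Z}c_T\,\mathbf 1[S\cap T\neq\emptyset],\qquad c_T\ge0. \tag{1}$$

This class is a convex cone. It contains $U_\lambda$ and all nonnegative additive functions, and hence the composite bidding objective of Liu et al. By (1), each marginal $U(S\mid S'):=U(S\cup S')-U(S')$ is a coverage surrogate in $S$ and is nonincreasing in $S'$.

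**Problem Formulation.** Let $D_{\rm A}(n,d,\kappa)$ be the infimum of all $D$ such that every instance admits a coverage surrogate with

$$f_{\rm A}(S)\le U(S)\le D\,f_{\rm A}(S)\qquad\text{whenever }|S|\le n.$$

Define $D_{\rm D}$ and $D_{\rm I}$ likewise. For $D_{\rm I}$, the matrix $J$ is part of the instance.

If $n\kappa<1$, the additive scores $\operatorname{tr}M_S$ and $\operatorname{tr}(JM_S)$ have distortion at most 2. We therefore assume $n\kappa\ge1$ and set

$$m=\min\{n,d,n\kappa\},\qquad \tau=\frac{n\kappa}{m}\ge1,\qquad \ell=\frac{\log(1+m\tau)}{\log(1+\tau)} .$$

Roughly, a campaign can learn $m$ directions, with signal $\tau$ in each. Note that $1\le\ell\le1+\log_2m$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Methods

We describe two constructions, one for the upper bound and one for the lower bound.

### 3.1 A Random-Field Surrogate

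Discard impressions with zero gradient and put $\hat g_z=g_z/\|g_z\|$. Let $X$ be the centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-\tau\|u-v\|^2)$. Independently, let $\chi_z$ be independent Poisson variables with means $p_z=\|g_z\|^2/(\tau\sqrt m)$. Define

$$W(S)=\mathbb E\max_{z\in S}\mathbf 1[\chi_z\ge1]\,X(\hat g_z)^2,\qquad U^\star(S)=\varphi(\operatorname{tr}M_S)+\frac{\varphi(\sqrt m)}{\log(1+\tau)}\,W(S).$$

The first term of $U^\star$ measures total signal. The second rewards signal that is spread over many separated directions.

The function $W$ is a coverage surrogate by definition. For the first term, write $\varphi(x)=\int_0^\infty(1-e^{-sx})\,\pi(ds)$, with $\pi(ds)=e^{-s}ds$ for the A-criterion and $\pi(ds)=e^{-s}ds/s$ for the D-criterion. The quantity $1-e^{-s\operatorname{tr}M_S}$ is the probability that $S$ meets a random set containing each $z$ independently with probability $1-e^{-s\|g_z\|^2}$. Thus $U^\star$ has the form (1).

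### 3.2 Flat Families and Clusters

We compare two random families of $N$ vectors in $\mathbb R^d$.

- The **flat family** is $\mathbf F=\{Yv_1,\dots,Yv_N\}$. Here $Y$ is a standard Gaussian $d\times K$ matrix, and the $v_i$ are independent uniform unit vectors in $\mathbb R^K$, independent of $Y$.
- The **cluster** is $\mathbf C=\{\sqrt{1-\delta^2}\,\xi_0+\delta\xi_i:1\le i\le N\}$, where $\xi_0,\dots,\xi_N$ are independent standard Gaussian vectors.

Every member of either family is standard Gaussian. The flat family spans at most $K$ dimensions, while the cluster spans $\min\{N,d\}$. By (1), expected coverage depends on a family only through its probabilities of hitting target sets.

## 4 Theoretical Analysis

We state the answer first, then the upper bound, the comparison inequality, and its consequence for selection.

### 4.1 Optimal Distortion

**Theorem 1 (Optimal Fisher–Coverage Distortion).** *For all $n,d\ge2$ and $\kappa\ge1/n$, with absolute implied constants,*

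$$D_{\rm A}=\Theta\Big(\frac m\ell\Big),\qquad D_{\rm D}=\Theta\Big(\frac m{\ell^2}\Big),\qquad D_{\rm I}=\Theta(n\kappa).$$

Appendix A.4 contains the proof. The orders in three representative regimes are:

| Regime | $D_{\rm A}$ | $D_{\rm D}$ | $D_{\rm I}$ |
|---|---|---|---|
| Large model: $d\ge n$, $\kappa=1$ | $n/\log n$ | $n/\log^2n$ | $n$ |
| Weak ridge: $d\ge n$, $\kappa\ge n$ | $n$ | $n$ | $n\kappa$ |
| Long campaign: $n\ge d^2$, $\kappa=1$ | $d$ | $d$ | $n$ |

In the first row, the additive score $\operatorname{tr}M_S$ already has distortion $O(n)$ for $f_{\rm A}$ and $O(n/\log n)$ for $f_{\rm D}$. Coverage gains one logarithm in each case. In the other two rows, $\varphi(\operatorname{tr}M_S)$ is of optimal order for both criteria, although it ignores the directions of the gradients.

**Remark 1.** The loss comes from the max-kernel form and not from submodularity. The function $f_{\rm D}$ is submodular, and $f_{\rm A}\le f_{\rm D}\le(1+\log(1+n\kappa))f_{\rm A}$ on all feasible sets.

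### 4.2 Surrogate Guarantee

Put

$$\Lambda=\frac m\ell\cdot\frac{\varphi(\tau)}{\varphi(m\tau)} .$$

For the A-criterion, $m/(2\ell)\le\Lambda\le m/\ell$. For the D-criterion, $\Lambda=m/\ell^2$.

**Theorem 2 (Guarantee for the Random-Field Surrogate).** *For every instance and every $S$ with $|S|\le n$,*

$$c\,U^\star(S)\le f_\varphi(S)\le C\Lambda\,U^\star(S).$$

Appendix A.1 contains the proof. Consequently, a constant-factor maximizer of $U^\star$ over any family of feasible sets obtains an $\Omega(1/\Lambda)$ fraction of the best gain in that family. The kernel of $U^\star$ needs no advance knowledge of the pool.

### 4.3 Comparison of Hitting Probabilities

**Theorem 3 (Flat Families Dominate Clusters).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N,d\ge1$, $0<\delta\le1/24$, and*

$$K\ge C_0\Big(1+\frac{\log N}{\log(1/\delta)}\Big).$$

*Then every Borel set $T\subseteq\mathbb R^d$ satisfies*

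$$\Pr[\mathbf F\cap T\ne\emptyset]\ \ge\ c_0\,\Pr[\mathbf C\cap T\ne\emptyset].$$

Appendix A.2 contains the proof. The two families have the same size, the target is arbitrary, and the bound is multiplicative however small the probabilities are. We need all three features, since the families must fit the same budget and the weights in (1) are unrestricted.

The proof begins with a weighted second-moment bound for a subfamily. Reverse hypercontractivity shows that this bound loses a large factor only when a small subfamily suffices. The unused vectors then supply weakly correlated repetitions, which recover the loss while increasing the rank by only a constant factor.

### 4.4 Selection Loss

**Theorem 4 (Nearly Full Coverage with Little Information).** *Let $0<\varepsilon\le1/2$ and $m\ge C/\varepsilon$. There is an instance on which every coverage surrogate $U$ admits sets $S_0,S_1$, with $|S_0|=n$ and $|S_1|\le n$, such that*

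$$U(S_0)\ge(1-\varepsilon)\,U(S_0\cup S_1)$$

*and, for both choices of $\varphi$,*

$$f_\varphi(S_0)\le C\varepsilon^{-1}\ell\,\varphi(m\tau),\qquad f_\varphi(S_1)\ge c\,\varepsilon\,m\,\varphi(\tau).$$

Appendix A.3 contains the proof. To interpret it, take $d\ge n$, $\kappa=1$ and $\varepsilon=0.01$. Offer the pool $S_0\cup S_1$ at unit prices to a bidder with budget $n$. Buying $S_0$ gives 99% of the coverage of the entire pool. Its A-gain is $O(\log n)$, although $\Omega(n)$ is affordable. So for any surrogate fixed before the pool is known, a guarantee of 1% coverage regret certifies at most an $O(\log n/n)$ share of the attainable gain.

**Remark 2.** The restriction to approximate maximizers is necessary. If no gradient is zero, $f_\varphi$ is strictly increasing. The coefficients of $1-e^{-tf_\varphi}$ in (1) are

$$c_T=\sum_{Q\subseteq T}(-1)^{|Q|}e^{-tf_\varphi((\mathcal Z\setminus T)\cup Q)}.$$

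For large $t$ the term $Q=\emptyset$ dominates. This gives a coverage surrogate that orders sets exactly as $f_\varphi$ does, through exponentially small differences.

## 5 Related Work

### 5.1 Coverage and Information in Data Selection

The closest work is Liu et al. (2026), from which we take both objectives. Their inequality is one-sided and concerns one kernel. Our results concern worst-case approximation in both directions, and they do not contradict that inequality or their experiments.

Facility location in gradient space appears earlier in Mirzasoleiman et al. (2020). Bai and Zhi (2026) show that facility location agrees with a projection-based selector under block-structured geometry. Bian et al. (2017) and Chamon and Ribeiro (2017) analyze greedy optimization of design criteria directly, and Bilmes et al. (2026) study submodularity and weak submodularity of spectral objectives $\operatorname{tr}\varphi(M_S)$. Our elementary example for the I-criterion is the familiar suppressor effect from regression (Das and Kempe, 2008).

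### 5.2 Approximation by Coverage Functions

Our notion of distortion follows Devanur et al. (2013). For general monotone submodular functions on $u$ elements, they record an upper bound $O(\sqrt u\log u)$ and a lower bound $\Omega(u^{1/3}/\log^2u)$. The latter comes from counting the matroids of Balcan and Harvey (2011) and gives no bound for a specified design criterion. We know of no earlier determination of the distortion for these criteria.

Devanur et al. also approximate budget-additive functions by coverage within $e/(e-1)$. Hence Theorem 1 is unchanged if sums of budget-additive functions are allowed as surrogates.

### 5.3 Gaussian Comparison and Random Subspaces

Slepian (1962) compares the probabilities that Gaussian families hit a half-space. Klartag and Regev (2011) use hypercontractivity to show that random subspaces of proportional dimension sample subsets of the sphere accurately, and Grupel (2018) gives variance bounds in every subspace dimension. Theorem 3 concerns arbitrarily small targets and at most logarithmic dimension.

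Two devices in our proof are borrowed. Weighted second moments are the usual capacity method for hitting probabilities (Benjamini et al., 1995). Following a conditional probability along Brownian motion is the approach of Lehec (2013) and Eldan (2015).

## 6 Conclusion

We determined, up to constants, how well any coverage surrogate can approximate the three classical design gains. For large models at unit signal-to-noise ratio, the distortion is nearly linear in the campaign size for every kernel and bank.

These are worst-case results. The hard instance is a fine net of the gradient sphere, although each bad pool has at most $2n$ impressions. Stronger guarantees for coverage-based bidding must therefore use structure in the traffic, adapt the kernel to the pool, or use more than approximate optimality. We leave open the distortion of surrogates in which a validation point is scored against several impressions jointly.

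## Appendix A: Deferred Proofs

Norms, means and inner products of functions refer to the standard Gaussian measure. The operator $P_tF(x)=\mathbb EF(tx+\sqrt{1-t^2}\,\xi)$ is self-adjoint and multiplies the Hermite component of degree $s$ by $t^s$. We use the following standard facts.

**(F1) Hypercontractivity** (Nelson, 1973). Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $t$. If $H$ has Gaussian measure $q$, then $\Pr[\xi\in H,\xi'\in H]\le q^{2/(1+t)}$.

**(F2) Reverse hypercontractivity** (Borell, 1982). If $F>0$, $q<p<1$ and $0\le t\le\sqrt{(1-p)/(1-q)}$, then $\|P_tF\|_q\ge\|F\|_p$.

**(F3) Gaussian maxima** (Boucheron et al., 2013). Let $X_1,\dots,X_N$ be centered and jointly Gaussian with unit variances. Let $\mathcal N(s)$ be the covering numbers in the metric $\|X_i-X_j\|_2$. Dudley's bound and Gaussian concentration give $\mathbb E\max X_i^2\le C\big(1+\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds\big)^2$. If all distances are at least $a$, Sudakov's bound gives $\mathbb E\max X_i^2\ge ca^2\log N$.

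**(F4) Gaussian matrices** (Davidson and Szarek, 2001). For $N\le p$, a standard Gaussian $p\times N$ matrix has least singular value at least $\sqrt p-\sqrt N-s$ with probability at least $1-e^{-s^2/2}$.

Both functions $\varphi$ are increasing and concave, with $x/(1+x)\le\varphi(x)\le x$. They also satisfy $\varphi(x^2)\le2\varphi(x)$ for $x\ge1$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $M_S$, then for every subspace $V$ of dimension at most $j$,

$$f_\varphi(S)\le j\,\varphi(\operatorname{tr}M_S)+\sum_{i>j}\mu_i,\qquad \sum_{i>j}\mu_i\le\sum_{z\in S}\operatorname{dist}(g_z,V)^2. \tag{2}$$

The second inequality is Ky Fan's principle. It is an equality when $V$ is spanned by the top $j$ eigenvectors.

### A.1 Proof of Theorem 2

Write $E=\operatorname{tr}M_S\le m\tau$ and $f=f_\varphi(S)$. The increments of the field satisfy

$$\mathbb E(X(u)-X(v))^2=2\big(1-e^{-\tau\|u-v\|^2}\big)\le2\tau\|u-v\|^2 .$$

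**Step 1: $U^\star\le Cf$.** Subadditivity of $\varphi$ gives $\varphi(E)\le f$. Let $V$ be spanned by the eigenvectors with $\mu_i\ge\sqrt m$, and let $k=\dim V$. Then

$$a:=\sum_i\min\{1,\mu_i/\sqrt m\}=k+\tau\sum_{z\in S}p_z\operatorname{dist}(\hat g_z,V)^2 .$$

If $k=0$, then $W(S)\le\sum_{z\in S}p_z\le a$.

If $k\ge1$, let $u_z$ be the projection of $\hat g_z$ onto $V$. In the metric of $X$, the unit ball of $V$ has diameter at most $\sqrt2$ and covering numbers at most $(5\sqrt\tau/s)^k$ for $s\le\sqrt2$. By (F3),

$$W(S)\le2\,\mathbb E\max_{z\in S}X(u_z)^2+2\sum_{z\in S}p_z\,\mathbb E\big(X(\hat g_z)-X(u_z)\big)^2\le Ck\log(1+\tau)+4a .$$

In both cases $W(S)\le Ca\log(1+\tau)$. Concavity and monotonicity give $\varphi(\sqrt m)\min\{1,\mu/\sqrt m\}\le\varphi(\mu)$, so $\varphi(\sqrt m)\,a\le f$. Hence $U^\star(S)\le Cf$.

**Step 2: Cases settled by the first term.** The rank of $M_S$ is at most $\min\{n,d\}$, and $f\le E\le(1+n\kappa)\varphi(E)$. Together these give $f\le2m\,\varphi(E)$. Since $\Lambda\ge m/(2\ell^2)$, this proves the theorem whenever $\ell\le C$. That covers bounded $m$, and also $m\le\tau^8$, where $\ell\le9$.

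Assume now that $m$ is large and $\tau<m^{1/8}$. Put $j=\lceil m^{1/4}\rceil$ and $R=\sum_{i>j}\mu_i$. Note that $j\le m^{7/8}\le C\Lambda$. If $R\le m^{7/8}$, then

$$R\le m^{7/8}\min\{1,E\}\le2m^{7/8}\varphi(E),$$

and (2) gives $f\le C\Lambda\varphi(E)$.

**Step 3: Many separated directions.** Suppose $R>m^{7/8}$. Put $R'=\min\{R,m\}$ and $\alpha^2=R'/(2m\tau)$. Given a subspace $V$ of dimension at most $j$, call $z\in S$ *far* if $\operatorname{dist}(\hat g_z,V)>\alpha$. The impressions that are not far contribute at most $m\tau\alpha^2\le R/2$ to the last sum in (2). Therefore

$$\sum_{z\text{ far}}p_z\ge\frac{R}{2\tau\sqrt m}\ge\frac{m^{1/4}}2\ge\frac j4 .$$

Split each $\chi_z$ into $j$ independent Poisson variables of mean $p_z/j$, and reveal them in $j$ rounds. In each round, let $V$ be the span of the directions picked so far. Pick a far impression whose variable in that round is positive, if there is one.

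Each round succeeds with conditional probability at least $1-e^{-1/4}>1/5$. So with probability at least $1/10$ there are at least $j/10$ picks. Their directions are pairwise more than $\alpha$ apart. Since $\tau\alpha^2\le1/2$, their field increments have variance at least $\tau\alpha^2=R'/(2m)$. By (F3), $W(S)\ge c(R'/m)\log m$. Using $m\tau\le m^2$,

$$U^\star(S)\ge c\,\frac{R'}m\,\ell\,\varphi(m\tau)=\frac{c\,\varphi(\tau)R'}{\Lambda}.$$

Finally, $f\le2m\varphi(\tau)$. This follows from Jensen's inequality if $m=\min\{n,d\}$, and from $f\le E\le m$ otherwise. Combining it with (2) and $2\varphi(\tau)\ge1$ gives

$$f\le j\varphi(E)+2\varphi(\tau)R'\le C\Lambda\,U^\star(S).\qquad\blacksquare$$

### A.2 Proof of Theorem 3

Put $\rho=\sqrt{1-\delta^2}$ and $\sigma=\sqrt{1-\delta}$. We need two lemmas.

**Lemma 1.** *For measurable $w:\mathbb R^d\to(0,1]$ and bounded measurable $G>0$, pointwise,*

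$$(P_\rho w)^{1+2\delta}\,P_{\rho\sigma}G\ \le\ P_\rho\big(w\sqrt{P_\sigma(G^2)}\big).$$

*Proof.* Fix $y$ and write $x=\rho y+\delta\zeta$, with $\zeta$ standard Gaussian. Set

$$s^2=1-\rho^2\sigma^2=\delta+\sigma^2\delta^2,\qquad t=\sigma\delta/s,\qquad \tilde G(u)=G(\rho\sigma y+su).$$

Then $\mathbb E\tilde G=P_{\rho\sigma}G(y)$, and

$$Q(\zeta):=\sqrt{P_\sigma(G^2)(x)}=\sqrt{P_t(\tilde G^2)(\zeta)}.$$

We have $t^2\le\delta\le2\delta/(1+4\delta)$. So (F2) applies to $\tilde G^2$ with $p=1/2$ and $q=-1/(4\delta)$, and yields $\|Q\|_{-1/(2\delta)}\ge\mathbb E\tilde G$. By the reverse Hölder inequality and $w\le1$,

$$\mathbb E[w(x)Q]\ge\big(\mathbb E\,w(x)^{1/(1+2\delta)}\big)^{1+2\delta}\,\|Q\|_{-1/(2\delta)}\ge(\mathbb E\,w(x))^{1+2\delta}\,\mathbb E\tilde G .\qquad\square$$

**Lemma 2.** *Let $R_1,\dots,R_b$ be linear maps between two Euclidean spaces, with $R_iR_i^\top=I$ and $\|R_iR_l^\top\|\le1/16$ for $i\ne l$. If $\xi$ is standard Gaussian and the Borel set $H$ has Gaussian measure $q$, then*

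$$\Pr[\exists i:R_i\xi\in H]\ge2^{-12}\min\{1,\sqrt b\,q\}.$$

*Proof.* We may assume $0<q<1$.

*Case 1: $q<1/b$.* Count the hits among the first $b'=\lceil\sqrt b\rceil$ indices. The count has mean $b'q$. By (F1), its second moment is at most $b'q+b'^2q^{3/2}\le3b'q$. So it is positive with probability at least $b'q/3$.

*Case 2: $q\ge1/b$.* Realize $\xi=B_1$ for a standard Brownian motion $B$. For $t<1$, let $h_i(t)$ be the conditional probability of $R_i\xi\in H$ given the path up to time $t$. This is a positive martingale and a smooth function of $(t,R_iB_t)$. Hence $dh_i=h_i\langle u_i,R_i\,dB\rangle$ for a continuous adapted process $u_i$. Define

$$\theta=\min\Big\{2^{-10}\sqrt q,\frac1{bq}\Big\},\qquad Q_i(t)=\int_0^t\|u_i\|^2,\qquad \Gamma_i=\sqrt{h_i}\,e^{Q_i/8},\qquad w_i=\theta h_ie^{Q_i/16}.$$

By Itô's formula, $\Gamma_i$ is a positive local martingale started at $\sqrt q$. Let $t_*$ be the first time at which some $\theta^2\Gamma_i$ reaches $2^{-8}$, with $t_*=1$ if this does not happen before time 1. The maximal inequality gives

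$$\Pr[t_*<1]\le2^8b\theta^2\sqrt q\le b\theta q/4 .$$

Since $w_i^2=\theta^2h_i^{3/2}\Gamma_i$, we have $w_i\le h_i^{3/4}/16$ up to time $t_*$.

Put $Z=\sum_iw_i$, $\Sigma=\sum_iw_i\|u_i\|^2$ and $v=\sum_iw_iR_i^\top u_i$. Then $dZ=\langle v,dB\rangle+\Sigma\,dt/16$. Up to time $t_*$, Cauchy–Schwarz gives

$$\|v\|^2\le\sum_iw_i^2\|u_i\|^2+\frac1{16}\Big(\sum_iw_i\|u_i\|\Big)^2\le\frac{(1+Z)\Sigma}{16}.$$

The drift of $\Psi(Z):=Z/(1+Z)$ is therefore

$$\frac{\Sigma}{16(1+Z)^2}-\frac{\|v\|^2}{(1+Z)^3}\ge0 .$$

So the stopped process $\Psi(Z)$ is a bounded submartingale. It starts at $\Psi(b\theta q)\ge b\theta q/2$. For $t<1$ this gives

$$\frac{b\theta q}2\le\Pr[t_*<1]+\mathbb E\,\Psi\Big(\sum_ih_i(t)^{3/4}\Big).$$

As $t\uparrow1$, we have $h_i(t)\to\mathbf 1[R_i\xi\in H]$ almost surely. The last expectation thus has a limit that is at most the hitting probability. Hence that probability is at least

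$$\frac{b\theta q}4=\frac14\min\{1,2^{-10}bq^{3/2}\}\ge2^{-12}\min\{1,\sqrt b\,q\}.\qquad\square$$

We now prove the theorem. We may assume that $T$ has positive Gaussian measure.

**Step 1: Choose a weight on $T$.** Define

$$h=P_\rho\mathbf 1_T,\qquad w=\min\{1,1/(Nh)\},\qquad \psi=P_\rho w .$$

Both $w$ and $\psi$ take values in $[1/N,1]$. Conditioning on $\xi_0$ gives

$$\Pr[\mathbf C\cap T\neq\emptyset]\le\Pi:=\mathbb E\min\{1,Nh\}=N\langle w,h\rangle=N\langle\mathbf 1_T,\psi\rangle .$$

Partition $T$ into the sets

$$T_j=\{y\in T:\ j\le2\delta\log(1/\psi(y))<j+1\},\qquad 0\le j\le2\delta\log N,$$

and put $\Pi_j=N\langle\mathbf 1_{T_j},\psi\rangle$. Since $\sum_j\Pi_j=\Pi$ and $\sum_je^{-j}<2$, some $j$ has $\Pi_j\ge e^{-j}\Pi/2$. Fix this $j$ and let $\phi=\mathbf 1_{T_j}\psi$. As $\delta\le1/24$, we have $\phi\le e^{-12j}$. Thus

$$\mathbb E\phi=\Pi_j/N,\qquad \mathbb E\phi^2\le e^{-12j}\,\Pi_j/N. \tag{3}$$

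**Step 2: Bound its correlations.** Note that $\phi\le e^{j+1}\mathbf 1_{T_j}\psi^{1+2\delta}$. Lemma 1 with $G=P_{\rho\sigma}\phi$ gives

$$\|G\|_2^2=\langle\phi,P_{\rho\sigma}G\rangle\le e^{j+1}\big\langle wP_\rho\mathbf 1_{T_j},\sqrt{P_\sigma(G^2)}\big\rangle\le e^{j+1}\|wP_\rho\mathbf 1_{T_j}\|_2\,\|G\|_2 .$$

The function $wP_\rho\mathbf 1_{T_j}$ is at most $wh\le1/N$ and has mean $\Pi_j/N$. Hence

$$\|P_{\rho\sigma}\phi\|_2^2\le e^{2j+2}\,\Pi_j/N^2. \tag{4}$$

**Step 3: Apply the second-moment method to a subfamily.** Let $k=1+\lceil4\log(2N)/\log(1/\delta)\rceil$. Take a maximal set of unit vectors $a_i\in\mathbb R^k$ with $|\langle a_i,a_l\rangle|\le1-2\delta$ for $i\neq l$. The balls of radius $2\sqrt\delta\le\delta^{1/4}$ around the points $\pm a_i$ cover the sphere. Their projections then cover the unit ball of $\mathbb R^{k-1}$. Comparing volumes, there are at least $\frac12\delta^{-(k-1)/4}\ge N$ vectors $a_i$.

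Put $b=\lceil e^{6j}\rceil$ and $N'=\lfloor N/b\rfloor$. Since $e^{6j}\le N^{12\delta}\le\sqrt N$, we have $b\le N$ and $N/N'\le4e^{6j}$. Let $H$ be the set of $d\times k$ matrices $Y'$ such that $Y'a_i\in T$ for some $i\le N'$, and let $q$ be its Gaussian measure.

For standard Gaussian $Y'$ and $i\neq l$, the Hermite expansion and $1-2\delta\le\rho^2\sigma^2$ give

$$\mathbb E\,\phi(Y'a_i)\phi(Y'a_l)\le\|P_{\rho\sigma}\phi\|_2^2 .$$

Apply the second-moment inequality to $\sum_{i\le N'}\phi(Y'a_i)$. By (3) and (4),

$$q\ge\frac{\Pi_j}{(N/N')e^{-12j}+e^{2j+2}}\ge\frac{e^{-2j}\Pi_j}{12}\ge\frac{e^{-3j}\Pi}{24}. \tag{5}$$

**Step 4: Recover the loss.** We claim that there are isometric embeddings $O_1,\dots,O_b:\mathbb R^k\to\mathbb R^K$ with $\|O_s^\top O_{s'}\|\le1/16$ for $s\ne s'$.

Choose them independently and uniformly. The norm of $O_s^\top O_{s'}$ is at most twice the maximum of $|\langle O_su,O_{s'}u'\rangle|$ over $u,u'$ in a $1/4$-net of the sphere, and such a net needs at most $9^k$ points. By the spherical cap bound, each of these inner products exceeds $1/32$ in absolute value with probability at most $2e^{-K/2048}$. The failure probability is therefore at most $2b^281^ke^{-K/2048}$. This is less than 1 for large $C_0$, because $\log b\le\log2+12\delta\log N$ and $\delta\le1/\log(1/\delta)$.

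The maps $Y\mapsto YO_s$ satisfy the hypotheses of Lemma 2 for the Frobenius inner product. By (5) and $\sqrt b\ge e^{3j}$,

$$\Pr[\exists s\le b,\ i\le N':\ YO_sa_i\in T]\ge2^{-12}\,\Pi/24. \tag{6}$$

**Step 5: Pass to the flat family.** Let $\omega(Y)$ be the normalized spherical measure of $\{v:Yv\in T\}$. Replacing $Y$ by $YO$, for an independent uniform rotation $O$, does not change its law. The event in (6) involves at most $N$ unit vectors $O_sa_i$. A union bound given $Y$ therefore shows that its probability is at most $\mathbb E\min\{1,N\omega(Y)\}$. On the other hand,

$$\Pr[\mathbf F\cap T\ne\emptyset]=\mathbb E\big[1-(1-\omega(Y))^N\big]\ge\tfrac12\,\mathbb E\min\{1,N\omega(Y)\}.$$

The theorem follows with $c_0=2^{-13}/24$. $\blacksquare$

### A.3 Proof of Theorem 4

**Step 1: The instance.** Set

$$r=\Big\lceil\frac2{c_0\varepsilon}\Big\rceil,\qquad N=\Big\lfloor\frac m{16r}\Big\rfloor,\qquad t=\Big\lceil\frac nm\Big\rceil,\qquad \delta=\frac{\tau^{-1/4}}{24}.$$

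Then $N\ge c\varepsilon m$, $N\le d/16$, $rNt\le n$ and $t\kappa\ge\tau$. Let $K$ be the least integer allowed by Theorem 3. Since $\log(1/\delta)\ge\frac14\log(1+\tau)$, we have $K\le C\ell$.

Let $\mathcal E$ be a finite $\eta$-net of the unit sphere of $\mathbb R^d$, where $\eta=\min\{\delta/(8\sqrt N),(n\kappa)^{-1/2}\}$. Take $\mathcal Z=\mathcal E\times\{1,\dots,n\}$, with $g_{(a,i)}=\sqrt\kappa\,a$.

For $y\neq0$, let $a(y)$ be the net point nearest to $y/\|y\|$, with ties broken in a fixed order. Put $[y]=\{a(y)\}\times\{1,\dots,t\}$. For a family of vectors, brackets denote the union of these bundles. For each $T\subseteq\mathcal Z$, the set $\{y:[y]\cap T\ne\emptyset\}$ is Borel. By (1) and Theorem 3, every coverage surrogate $U'$ satisfies

$$\mathbb E\,U'([\mathbf F])\ge c_0\,\mathbb E\,U'([\mathbf C]). \tag{7}$$

**Step 2: The cluster is informative.** Form the $d\times N$ matrix whose columns are the members of $\mathbf C$. Its projection onto $\xi_0^\perp$ is $\delta$ times a standard Gaussian $(d-1)\times N$ matrix.

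Let $\mathcal G$ be the event that its least singular value is at least $\delta\sqrt d/2$ and all its columns have norm at most $2\sqrt d$. By (F4) and Gaussian concentration, $\Pr[\mathcal G]\ge1-e^{-d/128}-Ne^{-d/2}\ge1/2$, since $d\ge m$ is large.

On $\mathcal G$, normalizing the columns leaves the least singular value at least $\delta/4$. Rounding to the net lowers it by at most $\eta\sqrt N\le\delta/8$. In particular, the rounded points are distinct. So $M_{[\mathbf C]}$ has $N$ eigenvalues of size at least $t\kappa\delta^2/64\ge c\sqrt\tau$, and

$$f_\varphi([\mathbf C])\ge c\,\varepsilon m\,\varphi(\tau)\quad\text{on }\mathcal G .$$

**Step 3: The cluster adds little coverage.** Let $\mathbf F_1,\dots,\mathbf F_r$ be independent flat families, independent of $\mathbf C$. Put $A_s=[\mathbf F_1]\cup\dots\cup[\mathbf F_s]$ and $A_0=\emptyset$. Apply (7) conditionally to $U'=U(\,\cdot\mid A_{s-1})$:

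$$\mathbb E\,U([\mathbf C]\mid A_r)\le\mathbb E\,U([\mathbf C]\mid A_{s-1})\le c_0^{-1}\,\mathbb E\big[U(A_s)-U(A_{s-1})\big].$$

Averaging over $s$ gives $\mathbb E\,U([\mathbf C]\mid A_r)\le\frac\varepsilon2\,\mathbb E\,U(A_r)$. Since $\mathcal G$ is independent of $A_r$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(U([\mathbf C]\mid A_r)-\varepsilon U(A_r)\big)\Big]\le0 .$$

Hence some outcome in $\mathcal G$ has $U([\mathbf C]\mid A_r)\le\varepsilon U(A_r)$. Fix it and let $S_1=[\mathbf C]$. Obtain $S_0$ by padding $A_r$ to size $n$ with further copies of its own net points. Then $U(S_1\mid S_0)\le\varepsilon U(S_0)$, which gives the coverage claim.

**Step 4: The selected set carries little information.** Every gradient in $S_0$ lies within $\sqrt\kappa\,\eta$ of the span of the flat families, which has dimension at most $rK$. By (2),

$$f_\varphi(S_0)\le rK\varphi(m\tau)+n\kappa\eta^2\le C\varepsilon^{-1}\ell\,\varphi(m\tau).\qquad\blacksquare$$

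### A.4 Proof of Theorem 1

**The A- and D-criteria.** Rescaling $U^\star$ in Theorem 2 gives distortion at most $C\Lambda$. For bounded $m$, the lower bound holds because distortion is at least 1. Otherwise, apply Theorem 4 with $\varepsilon=1/2$. Any surrogate with distortion $D$ satisfies

$$f_\varphi(S_1)\le U(S_1)\le U(S_0\cup S_1)\le2U(S_0)\le2D\,f_\varphi(S_0),$$

so $D\ge c\Lambda$.

**The I-criterion.** We have $M_S/(1+n\kappa)\preceq M_S(I+M_S)^{-1}\preceq M_S$. So the additive function $\operatorname{tr}(JM_S)$ has distortion at most $1+n\kappa\le2n\kappa$.

For the lower bound, take $J$ proportional to $e_1e_1^\top$. Its scale does not affect distortion, so we compute with $J=e_1e_1^\top$. Let $t=\lfloor n/2\rfloor$, and let $S_\pm$ consist of $t$ impressions with $g_z=\sqrt\kappa\,(\sin\theta\,e_1\pm\cos\theta\,e_2)$. Then

$$f_{\rm I}(S_\pm)=\frac{t\kappa\sin^2\theta}{1+t\kappa},\qquad f_{\rm I}(S_+\cup S_-)=\frac{2t\kappa\sin^2\theta}{1+2t\kappa\sin^2\theta}.$$

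Coverage surrogates are subadditive, so $f_{\rm I}(S_+\cup S_-)\le2D\,f_{\rm I}(S_+)$. Letting $\theta\to0$ gives $D_{\rm I}\ge1+t\kappa\ge n\kappa/3$. $\blacksquare$
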